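# Detecting Multiple Periods Is Hard to Approximate Beyond the Trivial Ratio, Even from Complete Observations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yuan et al. detect multiple periods by selecting timeslots that cover many positive and few negative observations, with a weight α balancing the two goals. They prove that exact optimization is NP-hard. We determine how well their problem can be approximated. Unless P = NP, for every fixed rational α ∈ (0,1) the best constant ratio achievable in polynomial time is max(α, 1/2). It is max(α, 1−α) when all offsets of each candidate period are allowed. Both ratios are attained by selecting nothing or everything, and both lower bounds hold with no missing observations. When the candidates are all timeslots up to a given period, the threshold on complete sequences remains max(α, 1−α) unless NP has quasi-polynomial-time algorithms, and exact optimization remains NP-hard.

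## 1 INTRODUCTION

Many events follow several schedules at once. A server, for example, may be busy during a nightly backup and also during a weekly index rebuild. Yuan et al. [1] describe each schedule by *timeslots*, that is, residue classes of timestamps. They score a set of timeslots by how well its union separates positive from negative observations. They prove that maximizing the score is NP-hard, and they propose a greedy heuristic, TiCom.

Their hardness theorem leaves three problems open:

- **Problem 1: Approximation.** The theorem concerns the exact optimum, with a weight α that tends to zero as the input grows. It does not exclude nearly optimal algorithms for a fixed α.
- **Problem 2: Complete observations.** Almost every observation in the hard instances is missing. Complete data might make detection easy, especially when there is little noise.
- **Problem 3: No prior knowledge.** The reduction chooses the candidate timeslots individually. By default, TiCom uses every timeslot up to a maximum period, and these extra candidates could remove the difficulty.

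We address all three with a reduction from hypergraph label cover. The residues of a timestamp modulo several primes occasionally encode a vertex. At a typical positive timestamp, the encoded vertices are unrelated. At a typical negative timestamp, they come in whole hyperedges. A consistent labeling separates the two kinds of timestamps. Without such a labeling, covering any fraction of the positives forces us to cover nearly the same fraction of the negatives.

Our contributions are as follows:

- For complete sequences and every fixed α and ε, it is NP-hard to distinguish an optimal score of at least 1−ε from one of at most max(α, 1−α)+ε. The candidates are all offsets of a constant number of periods (Theorem 1(a)).
- The same gap holds when every period up to a bound is a candidate. The reduction takes quasi-polynomial time for complete sequences, and polynomial time for sparse logs with binary timestamps (Theorem 1(b,c)). In each case the gap persists if the algorithm may use periods polynomially longer than those of the good solution.
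- Exact optimization is NP-hard for complete sequences, fixed α and no prior knowledge (Theorem 2).
- A trivial algorithm matches our lower bounds (Corollary 3).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 contains the reductions and the matching algorithm. Section 5 concludes.

## 2 RELATED WORK

### 2.1 Period Detection

Han et al. [2] mine partial periodic patterns, and Li et al. [3] detect a period from incomplete observations. The closest work is that of Yuan et al. [1], who reduce from vertex cover in tripartite graphs. We borrow their use of the Chinese Remainder Theorem to encode vertices as residues. We know of no earlier inapproximability result for their objective.

### 2.2 Covering by Arithmetic Progressions

Heath [4] proves that covering a set by few progressions contained in it is NP-complete, using exponentially large integers. Bliznets et al. [5] prove strong NP-completeness of modular variants. These problems count progressions, whereas the score of [1] counts misclassified observations.

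### 2.3 Learning with Noise

Feldman [6] proves that maximum agreement with a monomial is NP-hard to approximate within 2−ε. Khot and Saket [7] show hardness even for bounded-width CNF hypotheses, and Feldman et al. [8] for halfspaces. Our use of a multi-prover system with a sparse random set of colors follows Feldman's approach. Our treatment of bounded-width terms is in the spirit of [7].

Those reductions are free to choose both the examples and the features. Here every timestamp must be labeled, and the features are dictated by arithmetic. In our construction, the positive examples are essentially uniform.

## 3 PROBLEM SETTING AND OBJECTIVE

The input is a sequence $O=(o_0,\dots,o_{n-1})$ with entries $1$ (positive), $-1$ (negative) or $0$ (missing). The sets $T$ and $F$ of positive and negative timestamps are assumed nonempty. The sequence is *complete* if no entry is missing. Throughout, $\alpha\in(0,1)$ is a fixed rational, logarithms are binary, and distance between distributions means total variation distance.

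**Definition 1.** The *timeslot* $[l:i]$, with period $l\ge2$ and offset $i$, covers the integers $t\equiv i\pmod l$. If a set $X$ of timeslots covers the set $U$ of integers, put

$$\mathrm{tp}(X)=\frac{|T\cap U|}{|T|},\qquad \mathrm{fp}(X)=\frac{|F\cap U|}{|F|}.$$

**Problem Objective [1].** Given $O$ and a candidate set $S$, find $X\subseteq S$ maximizing

$$f_O(X)=(1-\alpha)\,\mathrm{tp}(X)+\alpha\,(1-\mathrm{fp}(X)).$$

Yuan et al. also require that no selected timeslot contain another. Deleting contained timeslots does not change the score, so we ignore this condition. We write $S_{\le M}$ for the set of all timeslots of period at most $M$.

**Definition 2.** A *$k$-partite label cover instance* consists of disjoint vertex sets $V_1,\dots,V_k$, edges $e=(v_1,\dots,v_k)\in E$ with $v_i\in V_i$, labels $\Sigma$, colors $\Gamma$, and maps $\pi_{e,i}:\Sigma\to\Gamma$. A labeling $\sigma$ *satisfies* $e$ if the $k$ colors $\pi_{e,i}(\sigma(v_i))$ are all equal. It *weakly satisfies* $e$ if some two are equal. We discard isolated vertices.

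We use three published results.

**Fact A** (Feige [9]; see [10] and [11, Theorem 2.2]). For fixed $k\ge2$ and $\eta>0$, a polynomial-time reduction maps 3-CNF formulas to $k$-partite label cover instances with $|\Sigma|$ and $|\Gamma|$ bounded by constants. A satisfiable formula gives a *Yes instance*, in which some labeling satisfies every edge. An unsatisfiable formula gives a *No instance*, in which every labeling weakly satisfies at most an $\eta$ fraction of the edges.

**Fact B** (Bazzi [12]; see also [13]). There is $\kappa=O(\log^2(m/\delta))$ such that every $m$-term DNF has the same acceptance probability, up to $\delta$, under any $\kappa$-wise independent distribution of unbiased bits as under the uniform distribution.

**Fact C** (Alon, Goldreich and Mansour [14]). If every $\kappa$ bits of a distribution on $\{0,1\}^R$ are within distance $\zeta$ of uniform, then the distribution is within distance $R^{O(\kappa)}\zeta$ of a $\kappa$-wise independent distribution of unbiased bits.

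## 4 PROPOSED REDUCTION

### 4.1 Model Formulation

We first construct two distributions modulo an integer $Q$. The uniform distribution $\nu$ models positive timestamps, and a distribution $\mu$ models negative ones.

**Parameters.** Fix an integer $C\ge1$ and $\delta\le1/8$ with $1/\delta$ a positive integer. Define the constants

$$w=3C,\quad \gamma=\delta^2,\quad B=\delta^{-3},\quad k=\gamma^{-w-1},\quad K=\frac{kw}{\gamma},\quad \theta=\frac{\gamma}{kK}.$$

Note that $(1-\gamma^w)^k\le e^{-1/\gamma}\le\gamma$ and $B\gamma^2=\delta$.

Apply Fact A with this $k$ and $\eta=\gamma/w^2$. For a sufficiently large integer constant $c_0\ge1/\delta$, put

$$P=c_0|E|,\qquad L=4P^2,\qquad M=L^C\le P^w.$$

**Coordinates.** A *position* is a triple $j=(b,i,h)\in[B]\times[k]\times[K]$. The positions with the same $b$ form a *block*.

Give each position $j$ a prime $p_j$ and primes $q_{j,a}$ for $a\in\Sigma$. All these primes are distinct and lie in $(P,2P]$. Only a constant number are needed, so they exist for large $c_0$ by the prime number theorem. Their product $Q$ is polynomially bounded.

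By the Chinese Remainder Theorem, $\mathbb Z_Q$ is a product space with coordinates

$$x_j=t\bmod p_j,\qquad y_{j,a}=t\bmod q_{j,a}.$$

A *subcube of width at most $w$* is a set obtained by fixing at most $w$ coordinates.

**Marks.** Number the edges from $0$, and let $m_j=|E|\lfloor\theta p_j/|E|\rfloor$. Position $j=(b,i,h)$ is *marked* if $x_j<m_j$. In that case $x_j$ *displays* the vertex in $V_i$ of edge number $x_j\bmod|E|$. Thus a uniform marked residue can be sampled by choosing a uniform edge, and then a uniform residue displaying its $i$-th vertex.

Under $\nu$, positions are marked independently, with probabilities $\theta_j\in[\theta-1/c_0,\theta]$. Given that a block has exactly one mark, the mark is at $j$ with probability proportional to $\theta_j/(1-\theta_j)$. We take $c_0$ large enough that this distribution is within $\gamma$ of uniform on the block, and that every $\theta_j\ge\theta/2$.

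**The negative distribution.** Fix a block $b$. Write the uniform distribution on its coordinates as

$$\nu_b=\beta_0\nu^0+\beta_1\nu^1+\beta_2\nu^2,$$

by conditioning on no marks, exactly one mark, and at least two marks. Union bounds give $\beta_1\le\gamma$ and $\beta_2\le\gamma^2$.

Define a distribution $\mu^1$ on the block by three steps.

1. Draw $z\sim\nu^0$ and independent uniform $h_1,\dots,h_k\in[K]$. Put $j_i=(b,i,h_i)$.
2. Draw a uniform edge $e=(v_1,\dots,v_k)$. For each $i$, replace coordinate $x_{j_i}$ of $z$ by a uniform residue displaying $v_i$.
3. Form $A\subseteq\Gamma$ by including each color independently with probability $\gamma$. Set $y_{j_i,a}=0$ whenever $\pi_{e,i}(a)\notin A$, and output the result.

Finally, set

$$\mu_b=\beta_0\nu^0+\beta_1\mu^1+\beta_2\nu^2,\qquad \mu=\mu_1\times\cdots\times\mu_B.$$

The random choices have polynomially many outcomes, so all probabilities of $\mu$ can be computed exactly in polynomial time.

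**Lemma 1.** *For a Yes instance, there is a set $X$ of timeslots whose covered set $U\subseteq\mathbb Z_Q$ satisfies $\nu(U)\ge1-2\delta$ and $\mu(U)\le2\delta$. It uses at most $BkK|\Sigma|$ periods, each dividing $Q$ and at most $L$.*

**Proof.** Let $\sigma$ satisfy every edge. For each position $j$, each residue $r$ displaying a vertex $v$ at $j$, and each nonzero residue $r'$ modulo $q_{j,\sigma(v)}$, select the timeslot

$$x_j=r,\qquad y_{j,\sigma(v)}=r'.$$

Its period is $p_jq_{j,\sigma(v)}\le L$.

Under $\nu$, the probability that no position is marked is at most $e^{-B\gamma/2}=e^{-1/(2\delta)}\le\delta$. Otherwise, let the first marked position $j$ display $v$. The point is covered unless $y_{j,\sigma(v)}=0$, which has probability at most $1/P\le\delta$.

Now consider the timeslots of one block under $\mu_b$. They never cover a sample from $\nu^0$. They cover a sample from $\mu^1$ only if the common color of the sampled edge lies in $A$, which has probability $\gamma$. Hence $\mu(U)\le B(\gamma\cdot\gamma+\gamma^2)=2\delta$. ∎

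**Lemma 2.** *For a No instance, every union $U\subseteq\mathbb Z_Q$ of subcubes of width at most $w$ satisfies $\mu(U)\ge\nu(U)-4\delta$.*

**Proof.** We first show that every union $W$ of such subcubes within one block satisfies

$$\mu^1(W)\ge\nu^1(W)-4\gamma.\tag{1}$$

We reorder the sampling of $\mu^1$. After Step 1, draw independently, for every $i$ and every $v\in V_i$, a uniform residue $\rho_v$ modulo $p_{j_i}$ displaying $v$. Then draw $e$, and use the residues $\rho_{v_i}$ in Step 2. The output distribution is unchanged.

For $v\in V_i$, let $z^v$ be $z$ with only $x_{j_i}$ replaced by $\rho_v$. Call $v$ *good* if $z^v\in W$. For good $v$, let $\Delta_v$ be the first of the given subcubes, in a fixed order, that contains $z^v$. Put

$$\Lambda_v=\{a\in\Sigma:\Delta_v\text{ fixes }y_{j_i,a}\}.$$

For other $v$, put $\Lambda_v=\emptyset$. These lists have size at most $w$ and are chosen independently of $e$.

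Let $g$ be the number of good vertices of $e$. Given $j_i$, the point $z^{v_i}$ is uniform among points whose only mark is at $j_i$. For uniform $i$, the position $j_i$ is uniform in the block. By the choice of $c_0$,

$$\mathbb E[g/k]\ge\nu^1(W)-\gamma.\tag{2}$$

We next exclude two bad events, both determined before $A$ is drawn.

The first is that, for some good $v_i$, the subcube $\Delta_{v_i}$ fixes a coordinate of a position $j_{i'}$ with $i'\ne i$. This subcube is determined by $z,e,h_i,\rho_{v_i}$. Given these, each other $h_{i'}$ is still uniform. Each fixed coordinate therefore belongs to another selected position with probability at most $1/K$. The event has probability at most $kw/K=\gamma$.

The second is that two of the sets $\pi_{e,i}(\Lambda_{v_i})$ intersect. Fix the lists, and label each vertex independently by a uniform element of its list, or arbitrarily if the list is empty. Every edge with such an intersection is weakly satisfied with probability at least $1/w^2$. So this event has probability at most $w^2\eta=\gamma$.

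Suppose neither event occurs. If $v_i$ is good and $\pi_{e,i}(\Lambda_{v_i})\subseteq A$, then the output agrees with $z^{v_i}$ on every coordinate fixed by $\Delta_{v_i}$. The output then lies in $W$. These $g$ inclusions concern disjoint sets of colors, so they are independent, and each has probability at least $\gamma^w$. The output lies in $W$ with conditional probability at least

$$1-(1-\gamma^w)^g\ \ge\ \frac gk\left(1-(1-\gamma^w)^k\right)\ \ge\ \frac gk-\gamma,$$

where the first inequality is concavity in $g\in[0,k]$. Thus $\mu^1(W)\ge\mathbb E[g/k]-3\gamma$. Together with (2), this proves (1).

It follows that $\mu_b(W)\ge\nu_b(W)-4\gamma^2$. Now replace $\nu_b$ by $\mu_b$ one block at a time. Once the other blocks are fixed, $U$ restricts to a union of subcubes of width at most $w$. Each replacement therefore loses at most $4\gamma^2$, and the total loss is at most $4B\gamma^2=4\delta$. ∎

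### 4.2 Unrestricted Periods

A union of timeslots from $S_{\le M}$ may repeat only after $\Pi=\mathrm{lcm}(1,\dots,M)$ steps, which is exponential in $M$. We show that its density is already visible on much shorter intervals.

For each prime power $p^a\le M$ with $a\ge1$, call $\lfloor t/p^{a-1}\rfloor\bmod p$ a *digit* of $t$. There are at most $M$ digits, and digit vectors correspond bijectively to residues modulo $\Pi$. A residue class modulo $l\le M$ is defined by fixing the digits with $p^a\mid l$. There are at most $\log M$ of these.

**Lemma 3.** *Fix $\delta>0$ and let $M$ be sufficiently large. Let $U$ be any union of residue classes with moduli at most $M$. On every interval $I$ of $H\ge2^{(\log M)^4}$ consecutive integers, $|U\cap I|/H$ is within $\delta$ of the density of $U$.*

**Proof.** Put $\ell=\log M$ and $s=\lceil\ell^4\rceil$. For a digit with $p$ values, split $\{0,1\}^s$ into $p$ lexicographic intervals whose sizes differ by at most one, one interval per value. A string of $R\le sM$ bits then decodes to a digit vector. Let $\Phi$ accept the string if the corresponding residue lies in $U$.

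Each lexicographic interval is a union of at most $2s$ Boolean subcubes. So $\Phi$ has a DNF with at most $M^2(2s)^\ell$ terms. Fact B applies with error $\delta/2$ and $\kappa=O_\delta(\ell^2\log^2\ell)$.

Draw $t$ uniformly from $I$, and encode each of its digits independently by a uniform string from the corresponding interval. The resulting string $Y$ satisfies $\mathbb E\,\Phi(Y)=|U\cap I|/H$.

Any $\kappa$ digits are determined by $t$ modulo an integer at most $M^\kappa$. They are therefore within distance $M^\kappa/H$ of independent uniform digits. Also, the encoding of a uniform digit is within $M2^{-s}$ of a uniform string. Hence any $\kappa$ bits of $Y$ are within

$$\zeta=M^\kappa/H+\kappa M2^{-s}$$

of uniform. By Fact C, the distance from $Y$ to some $\kappa$-wise independent distribution is at most

$$R^{O(\kappa)}\zeta\le2^{O_\delta(\ell^3\log^2\ell)-\ell^4}=o(1).$$

Finally, a uniform string decodes to a digit vector within $M^22^{-s}=o(1)$ of uniform. Its acceptance probability is thus the density of $U$ up to $o(1)$. The total error is $\delta/2+o(1)\le\delta$. ∎

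### 4.3 Problem Complexity

**Theorem 1.** *Fix $\varepsilon\in(0,1)$ and an integer $C\ge1$. In each setting below, a deterministic reduction maps a 3-CNF formula of size $N$ to observations, an integer $L$ and a candidate set $S$, such that:*

- ***Yes.*** *If the formula is satisfiable, some $X\subseteq S$ has $\mathrm{tp}(X)\ge1-\varepsilon$ and $\mathrm{fp}(X)\le\varepsilon$. It uses $O_{\varepsilon,C}(1)$ distinct periods, all at most $L$.*
- ***No.*** *Otherwise, every $X\subseteq S$ has $\mathrm{fp}(X)\ge\mathrm{tp}(X)-\varepsilon$.*

*The settings are:*

*(a) The sequence is complete, and $S$ consists of all timeslots in $S_{\le L^C}$ whose period divides $n$. There are $O_{\varepsilon,C}(1)$ such periods. The reduction takes polynomial time.*

*(b) The sequence is complete and $S=S_{\le L^C}$. The reduction takes time $2^{O(\log^4N)}$.*

*(c) Only the non-missing observations are listed, with timestamps in binary, and $S=S_{\le L^C}$. The reduction takes polynomial time, including listing $S$.*

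**Proof.** Use Section 4.1 with $\delta\le\varepsilon/8$, taking $c_0$ large enough for Lemma 3 to apply to $M=L^C$.

First, we extend Lemma 2 to arbitrary periods. Let $U$ be the set covered by some $X\subseteq S_{\le M}$. The coordinates of $\mathbb Z_Q$ are among the digits. Fixing all remaining digits to values $\omega$ leaves a section $U_\omega\subseteq\mathbb Z_Q$. A period at most $M\le P^w$ is divisible by at most $w$ primes of $Q$, so $U_\omega$ is a union of subcubes of width at most $w$.

For $0\le x<Q$, let $d_U(x)$ be the density of $\{u:x+Qu\in U\}$. Then $d_U(x)=\Pr_\omega[x\in U_\omega]$ for uniform $\omega$. In the No case, averaging Lemma 2 gives

$$\mathbb E_\mu d_U\ge\mathbb E_\nu d_U-4\delta.\tag{3}$$

Second, we build the sequence. Let $D$ be the least prime exceeding both $M$ and $Q/\delta$, and put $n_x=\lfloor D\mu(x)\rfloor$. Then $0<\sum_xn_x\le D$. The distribution proportional to $n_x$ gives each $x$ mass at least $\mu(x)-1/D$, so it is within $Q/D\le\delta$ of $\mu$.

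For an integer $H\ge1$, let $n=QDH$. For $0\le x<Q$ and $0\le u<DH$, define

$$o_{x+Qu}=\begin{cases}-1&\text{if }u<Hn_x,\\ \phantom{-}1&\text{otherwise.}\end{cases}$$

This sequence is complete, and $|F|/n\le1/Q\le\delta$. Consider the following property of $U$:

(∗) For every $x$ and every interval of $H$ consecutive values of $u$, the fraction with $x+Qu\in U$ is within $\delta$ of $d_U(x)$.

The negatives in class $x$ form $n_x$ such intervals, and the whole class forms $D$ of them. Moreover, the uniform distribution on $T$ is within $\delta$ of that on all timestamps. So (∗) implies

$$|\mathrm{fp}(X)-\mathbb E_\mu d_U|\le2\delta,\qquad|\mathrm{tp}(X)-\mathbb E_\nu d_U|\le2\delta.\tag{4}$$

Lemma 1 and (4) give the Yes conclusion with error $4\delta$. Inequalities (3) and (4) give the No conclusion with error $8\delta$.

Third, we verify (∗). For (a), take $H=1$. Since $D>M$ is prime, every candidate period divides $Q$, which has a constant number of divisors. Thus $U$ is $Q$-periodic and (∗) holds exactly. The length $QD$ is polynomial in $N$.

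For (b), take $H=2^{\lceil\log M\rceil^4}$. Each set $\{u:x+Qu\in U\}$ is a union of residue classes with moduli at most $M$. Hence Lemma 3 gives (∗). The length is $2^{O(\log^4N)}$.

Finally, for (c), start with the sequence from (a). Let $\xi(x)\in[0,\Pi)$ be congruent to $x$ modulo $Q$ and have all remaining digits zero. Move the observation at $x+Qu$ to $\xi(x)+\Pi u$, and declare all other timestamps missing. The new timestamps are distinct. Since $\Pi\le M!$, they have polynomially many bits and can be computed by Chinese remaindering.

A moved timestamp lies in $U$ exactly when $x\in U_0$. The rates of $X$ therefore equal those of the $Q$-periodic set $U_0$ on the sequence from (a). As in (4), they are within $2\delta$ of $\nu(U_0)$ and $\mu(U_0)$. Lemma 2 gives the No conclusion. Lemma 1 gives the Yes conclusion, because its timeslots depend only on $x$. ∎

Setting (b) needs quasi-polynomial time. For exact optimization in that setting, polynomial time suffices.

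**Theorem 2.** *For every fixed rational $\alpha\in(0,1)$, maximizing $f_O$ is NP-hard for complete sequences with $S=S_{\le L}$, where $L\le n$ is part of the input.*

**Proof.** We reduce from maximum independent set in a graph on $\{0,\dots,N-1\}$. Take $L=cN$ for a large constant $c\ge16$ depending on $\alpha$. Choose distinct primes $p,q,g_1,g_2\in(L/2,L]$, and put

$$Q=pq,\qquad G=g_1g_2,\qquad W=\frac{\alpha(2G-1)}{1-\alpha}.$$

For large $c$ we have $W>8L$. Let $D$ be the least multiple of $4$ exceeding $2Q(W+1)$. Put $n'=QD$ and $n=Gn'$.

First, make every timestamp not divisible by $G$ positive. The timestamps $Gu$, for $0\le u<n'$, form the *inner sequence*, in which we will place exactly $n'/2$ negatives. Maximizing the score is then equivalent to maximizing the *gain*: the number of covered positives minus $W$ times the number of covered negatives.

The timeslots $[g_i:r]$ with $r\ne0$ together cover exactly the timestamps outside the inner sequence, so we may include them all. A timeslot $[g_i:0]$ covers the whole inner sequence. Every other candidate period is coprime to $G$, so its timeslots correspond bijectively to timeslots of the same period in $u$.

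Second, split the inner sequence into *cells* $(a,b)=(u\bmod p,u\bmod q)$, each with $D$ timestamps. Call a cell *blocked* if $a,b\ge N$. At least $3/4$ of the cells are blocked. On the other cells, define $h(a,b)=-1$ if $a=b$, $h(a,b)=1$ if $ab$ is an edge, and $h(a,b)=0$ otherwise. Give such a cell

$$\left\lfloor\frac{D-h(a,b)D/2}{W+1}\right\rfloor\le D/4$$

negatives. Its gain is $h(a,b)D/2$ plus an error in $[0,W+1)$.

Spread the remaining negatives as evenly as possible over the blocked cells. Each receives between $D/4$ and $D$. In every cell, the negatives occupy the earliest timestamps and the rest are positive.

Third, call the inner timeslots $[p:a]$ and $[q:b]$ with $a,b<N$ *useful*. Every other inner timeslot covers at least $n'/(8L)$ negatives:

- If its period is coprime to $Q$, it covers at least $\lfloor D/(4L)\rfloor\ge D/(5L)$ negatives in each blocked cell.
- Otherwise it is a row or column of at least $Q/L$ cells, at least $7/8$ of which are blocked.

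The same bound holds for the whole inner sequence. Since $W>8L$, any such choice makes the inner gain negative. An optimum therefore uses only useful inner timeslots.

Finally, let $A,A'\subseteq\{0,\dots,N-1\}$ index the unselected useful rows and columns. The inner gain is

$$\frac D2\Big(\sum_{a,b<N}h(a,b)+|A\cap A'|-e(A,A')\Big)$$

plus an error in $[0,D/2)$, where $e(A,A')$ counts adjacent pairs in $A\times A'$.

The maximum of $|A\cap A'|-e(A,A')$ is the independence number. Taking $A=A'$ to be a maximum independent set attains it. Conversely, deleting one endpoint of each edge inside $A\cap A'$ leaves an independent set of size at least $|A\cap A'|-e(A,A')$. So the optimal score determines the independence number, and $n=O(N^8)$. ∎

### 4.4 Solution

Let TRIVIAL return the better of $\emptyset$ and $S$, after deleting contained timeslots.

**Corollary 3.** *Fix a rational $\alpha\in(0,1)$. All the lower bounds below hold for complete sequences.*

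*(i) If $S$ is nonempty and contains all offsets of each of its periods, TRIVIAL has approximation ratio $\max(\alpha,1-\alpha)$. No polynomial-time algorithm has a larger constant ratio unless P = NP.*

*(ii) For candidate sets of the form $S_{\le M}$, the same threshold holds unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{O(\log^4N)})$.*

*(iii) For arbitrary $S$, TRIVIAL has ratio $\max(\alpha,1/2)$. No polynomial-time algorithm has a larger constant ratio unless P = NP.*

**Proof.** In (i) and (ii), the two trivial solutions score $\alpha$ and $1-\alpha$, and the optimum is at most $1$. In Theorem 1, the Yes optimum is at least $1-\varepsilon$. In the No case, every $X$ satisfies

$$f_O(X)\le(1-\alpha)\,\mathrm{tp}(X)+\alpha(1-\mathrm{tp}(X))+\varepsilon\le\max(\alpha,1-\alpha)+\varepsilon.$$

Settings (a) and (b), with $\varepsilon$ small, prove (i) and (ii).

For (iii), the optimum is at most $\alpha+(1-\alpha)\mathrm{tp}(S)\le1$. TRIVIAL scores at least the larger of the two summands, which gives the stated ratio. For $\alpha\ge1/2$, hardness follows from (i).

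For $\alpha<1/2$, choose fixed integers $0<a<g$ with $a/g$ within $\varepsilon$ of $\alpha/(1-\alpha)$. Take an instance from setting (a), where $|T|\ge(1-\varepsilon)n$ by construction. Define a sequence of length $gn$ by $o'_{gt+j}=o_t$ for $0\le j<a$, and $o'_{gt+j}=1$ for $a\le j<g$. Its candidates are $[gl:gi+j]$ for $[l:i]\in S$ and $0\le j<a$.

A solution consists of $a$ solutions of the original instance. Let $\overline{\mathrm{tp}}$ and $\overline{\mathrm{fp}}$ be their average rates. The new rates are $\lambda\,\overline{\mathrm{tp}}$ and $\overline{\mathrm{fp}}$, where

$$\lambda=\frac{a|T|}{a|T|+(g-a)n}$$

is within $2\varepsilon$ of $\alpha/(1-\alpha)$. The score is therefore within $2\varepsilon$ of $\alpha(1+\overline{\mathrm{tp}}-\overline{\mathrm{fp}})$. The optimum is at least $2\alpha-3\varepsilon$ in the Yes case and at most $\alpha+3\varepsilon$ in the No case. Taking $\varepsilon$ small completes the proof. ∎

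## 5 CONCLUSION

We have strengthened the NP-hardness theorem of Yuan et al. to an exact approximation threshold for every fixed weight, assuming P ≠ NP. Even when nothing is missing and a constant number of periods classify almost all positives and almost all negatives correctly, it is NP-hard to beat the trivial score by a constant. Better guarantees for heuristics such as TiCom must therefore rest on further assumptions, such as random noise.

Two questions remain open. First, for complete sequences with all periods up to a bound, our tight lower bound uses a quasi-polynomial reduction. Under P ≠ NP alone, we prove only exact hardness in that setting. A version of Lemma 3 for intervals of polynomial length would close this gap. Second, negative observations are rare in the instances of Theorem 1. We do not know the threshold for complete sequences in which both outcomes have constant frequency.
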